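# Overfitting in Geometric Optics Approximation Sampling: A Nearly Sharp Lower Bound for Ray-Traced Near-Field Reflectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Geometric Optics Approximation Sampling (GOAS) fits a reflector made of $K$ hyperellipsoids to $N$ random rays. Its error estimate assigns to ray tracing a term of order $N^{-1/2}$ that does not depend on $K$. We show that, over reflectors that match the prescribed ray counts exactly, the worst-case error is $\sqrt{K/N}$ up to a factor $N^{o(1)}$. This holds in every target dimension $n\ge6$, in the maximum mean discrepancy of every bounded universal kernel, when $N$ is large and $K\ge\exp(C\sqrt{\log N})$ divides $N$. The lower bound uses a source and an equally weighted target that depend on $K$ and $N$. It concerns the worst exact fit, not the output of a particular solver. The phenomenon does not occur for far-field reflectors or semi-discrete optimal transport, where the worst exact fit has expected error $O(N^{-1/2}+K/N)$ on each bounded observable. The construction makes a near-field reflector simulate a parametric shortest-path problem.

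## 1 Introduction

A transport-based sampler is built once from finitely many data and then applied to new draws from a source measure. Its accuracy therefore depends on how the fitted map treats points that played no part in the fit.

Sun and Zheng [1] introduced GOAS, in which the map is reflection in a near-field mirror. Their implementation extends the supporting-ellipsoid method of Kochengin and Oliker [3]. One hyperellipsoid is attached to each of $K$ target points. The masses of the visibility cells are estimated from one fixed set of $N$ random rays, and the focal parameters are adjusted until the residual is at most $\epsilon$. After softmin smoothing with parameter $\lambda$, the maximum mean discrepancy (MMD) is estimated in [1, Theorem 4.1] by

$$
\mathbb E\,d_k(\mu_{\rm GOAS},\mu_t)\le\frac{\kappa}{\sqrt N}+C_1(\lambda+1)e^{-1/\lambda}+C_2\epsilon+\mathbb E\,d_k(\mu_t^K,\mu_t).\tag{1.1}
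$$

The proof uses no property of the solver other than the stopping rule, in keeping with a framework that admits any solver. However, it obtains the first term by treating the map as independent of the rays to which it was fitted.

In this paper, we determine what the stopping rule does guarantee. For semi-discrete optimal transport, parametric rates and limit theorems are known when the target is fixed [5, 6]. Upper bounds that track $K$ follow from uniform convergence, as in the work of Hsu et al. [7] on prices learned from sampled buyers. Uniform convergence can be wasteful, since it also covers parameters that do not fit the data. The question is thus about the worst exact fit, much as Feldman [8] studies the worst empirical risk minimizer in convex optimization. We know of no earlier lower bound that grows with $K$ for near-field reflectors.

Our contributions are the following. Write $\Lambda_N=\exp(C_0\sqrt{\log N})$, where $C_0$ is an absolute constant.

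- **A lower bound.** Let $n\ge6$, let $N$ be large, and let $K\ge\Lambda_N$ divide $N$. We construct a source and an equally weighted target such that, with probability greater than $1-1/N$, some reflector with zero residual has error greater than $\sqrt{K/(\Lambda_NN)}$ in the mean of one coordinate. In particular, (1.1) is false for some outputs that satisfy the stopping rule.
- **The optimal exponent.** A standard argument gives the upper bound $C\sqrt{K\log N/N}$. In the range above, if $K=N^{\beta+o(1)}$, the worst-case MMD of exact fits is therefore $N^{-(1-\beta)/2+o(1)}$ for every bounded universal kernel.
- **A separation from optimal transport.** When the parameters enter additively, as for far-field GOAS [2], the expected error on a bounded observable is $O(N^{-1/2}+K/N)$. At $K=\sqrt N$ this is $O(N^{-1/2})$, whereas the near-field error can be $N^{-1/4-o(1)}$.

The construction exploits a known feature of generated Jacobian equations: raising all parameters together moves the cell boundaries [4]. We use the common level of a group of hyperellipsoids as the parameter of a shortest-path problem. Carstensen [9] and Mulmuley and Shah [10] showed that the shortest path in a small network can change superpolynomially often; see also [11]. In our reflector, each such change reroutes many rays and preserves all ray counts, but it alters the true masses. The changes are so frequent that the rays cannot determine which path is in use. Each group then offers a free binary choice, and the resulting errors can be given a common sign.

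These networks have been transferred before to time-dependent shortest paths [12] and to matchings [13]. Our separation of scales resembles the one in [12]. The target points lie on lifts of the trigonometric moment curve, whose neighborliness is classical [14].

Section 2 fixes the setting, and Section 3 describes the construction. Section 4 states the error bounds, and Section 5 discusses their scope. The proofs are collected in Appendix A.

## 2 Ray-traced reflectors

### 2.1 Source and target measures

Let $S^n_+$ be the open upper unit hemisphere in $\mathbb R^{n+1}$. Superscripts in parentheses denote coordinates. The target plane is $P=\{z:z^{(n+1)}=-1\}$, and $\Omega\subset P$ is the closed ball of radius $3$ about $(0,\dots,0,-1)$.

A *source* is a probability measure $\mu_s$ with a density on a compact aperture $\varGamma\subset S^n_+$. The discrete target is $\mu_t^K=\sum_{i=1}^Kw_i\delta_{z_i}$, with distinct points $z_i\in\Omega$ and positive weights of sum one.

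The hyperellipsoid with foci $0$ and $z_i$ and focal parameter $d_i>0$ has polar radius

$$
f_i(x)=\frac{d_i}{1-z_i\cdot x/L_i}=\frac{L_i^2-|z_i|^2}{2(L_i-z_i\cdot x)},\qquad L_i=d_i+\sqrt{d_i^2+|z_i|^2}.\tag{2.1}
$$

This is the formula of [1], with eccentricity $|z_i|/L_i$. The number $L_i$ is the optical path length:

$$
f_i(x)+|f_i(x)x-z_i|=L_i.\tag{2.2}
$$

The reflector with polar radius $\min_if_i$ sends the direction $x$ to $z_{\iota_d(x)}$, where $\iota_d(x)$ is the smallest minimizing index.

### 2.2 Induced masses and exact fits

The true masses and the induced measure are

$$
G_i(d)=\mu_s\{\iota_d=i\},\qquad \mu_d=\sum_iG_i(d)\delta_{z_i}.
$$

For $i\ne j$, the function $1/f_i-1/f_j$ is affine in $x$ and not identically zero. Hence ties have measure zero, and $G$ is continuous.

Let $x_1,\dots,x_N$ be independent rays with law $\mu_s$, and set

$$
\widetilde G_i(d)=\frac1N\#\{\ell:\iota_d(x_\ell)=i\}.
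$$

This is the estimator used in the error analysis of [1]. For a source that is uniform on $\varGamma$, it also coincides with the estimator of [1, Section 3.3]. The stopping rule is $|\widetilde G(d)-w|\le\epsilon$, in the Euclidean norm.

**Definition 2.1 (Exact fit).** A vector $d$ is *tie-free* if each of the $N$ rays has a unique minimizing index. It is an *exact fit* if it is tie-free and $\widetilde G(d)=w$. It is *normalized* if $d_1=3$ and $|d_i-3|<1/10$ for all $i$.

An exact fit satisfies the stopping rule for every $\epsilon$. Tie-free vectors form an open set on which $\widetilde G$ is locally constant. All suprema below can therefore be taken over rational vectors and are measurable. A supremum over the empty set is zero.

For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$, the MMD is

$$
d_k(\mu,\mu')=\sup_{\|\varphi\|_{\mathcal H_k}\le1}\Big|\int\varphi\,\mathrm d(\mu-\mu')\Big|.
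$$

We assume $k(z,z)\le\kappa^2$. The kernel is *universal* if $\mathcal H_k$ is a dense subspace of $C(\Omega)$.

## 3 Reflector construction

We first define a random assignment model that has two very different exact solutions. We then realize the model by hyperellipsoids and make the target weights equal. Throughout this section, $N$ exceeds a sufficiently large absolute constant.

### 3.1 Parametric shortest paths

We use the following form of the theorem of Carstensen and of Mulmuley and Shah.

**Theorem 3.1** ([11, Lemma 14 and proof of Theorem 1]). *For every integer $p\ge4$ there is a directed acyclic graph with at most $6p^8+1$ vertices, two distinguished vertices $o,o'$, and edge lengths $c_e(\tau)=a_e+b_e\tau$ with the following property. There are $p^{\lfloor\log_2p\rfloor}$ disjoint intervals of values of $\tau$, on each of which the shortest path from $o$ to $o'$ is unique, and different intervals have different shortest paths.*

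Put $B=N^4$, and apply the theorem with the least power of two $p$ such that $p^{\log_2p}\ge2B$. Delete all vertices and edges that lie on no path from $o$ to $o'$. Subdivide each remaining edge into two edges of half its length, and multiply all lengths by a large constant. We obtain an acyclic graph $(V,E)$, with $q=|E|$ edges, that has the following properties.

- **(N1)** Every vertex and every edge lies on a path from $o$ to $o'$.
- **(N2)** There is a coloring $\chi:V\to\{0,1\}$ under which the two ends of each edge have different colors.
- **(N3)** There are $\tau_1<\dots<\tau_{2B}$ and distinct paths $Q_1,\dots,Q_{2B}$ from $o$ to $o'$ such that, at $\tau_j$, every other such path is longer than $Q_j$ by more than $q$.
- **(N4)** $q\ge4\log_2N$ and $q^{20}\le\Lambda_N:=\exp(C_0\sqrt{\log N})$.

The first inequality in (N4) holds because $2^q\ge2B$. The second fixes the absolute constant $C_0$.

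### 3.2 An assignment model

Let $K\ge\Lambda_N$ divide $N$, and set

$$
m=q^{16}\frac NK,\qquad M=\Big\lfloor\frac{N}{2m(q+1)}\Big\rfloor\ge\frac{K}{4q^{17}}\ge\frac{q^3}4.\tag{3.1}
$$

Take $M$ copies of the graph, indexed by $g$. The *cells* are the pairs $(g,v)$, with color $\chi(v)$, together with a reference cell $1$ of color $0$. Their prescribed counts are

$$
N_{g,v}=2m\deg^+(v)+m\mathbf 1_{\{v=o'\}},\qquad N_1=N-M(2q+1)m,\tag{3.2}
$$

where $\deg^+$ is the out-degree. These counts are positive multiples of $N/K$ with sum $N$.

A *model ray* belongs to one of the following classes.

- For each copy $g$ and edge $e$ there is an *edge class* of probability $2m/N$. Its rays carry a mark $U$, uniform on $(0,1)$.
- For each copy $g$ there is an *inlet class* of probability $2m/N$. Its rays carry a mark $J$, uniform on $\{1,\dots,B\}$.
- The remaining probability belongs to the *reference class*.

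A *configuration* consists of a level $j_g\in\{1,\dots,2B\}$ for each copy and a real number $\psi_{g,v}$ for each cell $(g,v)$. It assigns rays to cells as follows. A reference ray goes to cell $1$. An inlet ray of copy $g$ goes to $(g,o)$ if $j_g\le2J$, and to cell $1$ otherwise. A ray of class $(g,e)$, where $e$ runs from $u$ to $v$, goes to $(g,v)$ if

$$
c_e(\tau_{j_g})+U+\psi_{g,v}-\psi_{g,u}<0,\tag{3.3}
$$

and to $(g,u)$ otherwise. It is *tied* if the left side is zero.

A configuration *fits* a sample if no ray is tied and the counts are (3.2). Given numbers $\varphi_i$ attached to the cells, its *mean* is the expected value of $\varphi$ at the cell of a new model ray.

**Proposition 3.2 (Two distant solutions).** *Suppose that $|\varphi_i-\chi_i|\le1/4$ for each cell $i$, where $\chi_i$ is its color. With probability greater than $1-1/N$, a sample of $N$ independent model rays is fitted by two configurations whose means differ by more than $2\sqrt{K/(\Lambda_NN)}$.*

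### 3.3 Realization by hyperellipsoids

Let $n\ge6$. Give the cells distinct angles $t_i\in[0,2\pi)$, and define

$$
z_i=(\cos t_i,\ \sin t_i,\ \cos2t_i,\ \sin2t_i,\ 1,\ \chi_i,\ 0,\dots,0,\ -1),\tag{3.4}
$$

with $n-6$ zeros. These are interior points of $\Omega$, and $|z_i|^2=4+\chi_i$. We consider two kinds of source:

- **(S1)** the uniform measure on a finite union of disjoint closed spherical caps in $S^n_+$;
- **(S2)** a measure with a smooth positive density on the cap $\{x\in S^n:x^{(n+1)}\ge1/10\}$.

**Proposition 3.3 (Realization).** *Fix one of the two kinds of source. Along a sequence $\eta\to0$, there are random directions $x_\eta$, coupled to a model ray $\omega$, and focal vectors $d_\eta(\mathsf c)$, one for each configuration $\mathsf c$, such that:*

1. *the law of $x_\eta$ is a source of the chosen kind;*
2. *for each $\mathsf c$, the vector $d_\eta(\mathsf c)$ is normalized for all small $\eta$;*
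3. *almost surely, for every $\mathsf c$ under which $\omega$ is not tied and all sufficiently small $\eta$, the unique minimizing index of $d_\eta(\mathsf c)$ at $x_\eta$ is the cell to which $\mathsf c$ assigns $\omega$.*

### 3.4 Equal target weights

**Lemma 3.4 (Splitting).** *Fix a source, a function $\varphi\in C(\Omega)$, and a divisor $K$ of $N$. Consider a target whose points are interior to $\Omega$ and whose weights are multiples of $1/K$. Suppose that, with probability greater than $p_0$, there are normalized exact fits $d,d'$ with $\int\varphi\,\mathrm d(\mu_d-\mu_{d'})>\delta$. Then the same holds for a target with $K$ distinct points and equal weights. Its points can be taken arbitrarily close to the original ones.*

## 4 Error analysis

**Theorem 4.1 (Lower bound).** *There are absolute constants $C_0,N_0$ such that the following holds with $\Lambda_N=\exp(C_0\sqrt{\log N})$. Let $n\ge6$ and $N\ge N_0$, and let $K\ge\Lambda_N$ divide $N$. Let $\varphi\in C(\Omega)$ satisfy $|\varphi(z)-z^{(6)}|\le1/4$ on $\Omega$.*

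*Then there are a source and a target $\mu_t^K$ with $K$ equally weighted points such that, with probability greater than $1-1/N$, some normalized exact fit $d$ satisfies*

$$
\Big|\int\varphi\,\mathrm d\mu_d-\int\varphi\,\mathrm d\mu_t^K\Big|>\sqrt{\frac{K}{\Lambda_NN}}.\tag{4.1}
$$

*The source can be chosen of either kind, (S1) or (S2).*

These fits obey the parameter restrictions of [1, Section 3.2]. Indeed, $d_1=3>\max_i|z_i|$, and in our examples the constants in the restriction $c_ld_1\le d_i\le c_rd_1$ satisfy $c_l\le1/2$ and $c_r\ge\sqrt2$.

The next bound comes from a standard uniform-convergence argument, of the kind used in [7].

**Theorem 4.2 (Upper bound).** *For every dimension, source and target, and for $2\le K\le N$,*

$$
\mathbb E\sup_{d\ \text{tie-free}}\ \sum_{i=1}^K|G_i(d)-\widetilde G_i(d)|\le C\sqrt{\frac{K\log N}{N}},
$$

*where $C$ is an absolute constant. Consequently, every tie-free output $d$ that satisfies the stopping rule has*

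$$
\mathbb E\,d_k(\mu_d,\mu_t^K)\le C\kappa\sqrt{\frac{K\log N}N}+\kappa\sqrt K\,\epsilon.
$$

Let $\mathcal R_k(K,N)$ be the supremum of $\mathbb E\sup_{d\text{ exact fit}}d_k(\mu_d,\mu_t^K)$ over all sources and all equally weighted $K$-point targets in $\Omega$.

**Corollary 4.3 (Worst-case MMD).** *Let $k$ be bounded and universal, and let $n,N,K$ be as in Theorem 4.1. There is $c_k>0$, depending only on $k$, such that*

$$
c_k\sqrt{\frac K{\Lambda_NN}}\le\mathcal R_k(K,N)\le C\kappa\sqrt{\frac{K\log N}N}.
$$

**Remark 4.1 (Consequence for (1.1)).** Take a Gaussian kernel on $P$, and apply Theorem 4.1 with some $\varphi\in\mathcal H_k$. Let a solver return a fit satisfying (4.1) whenever one exists. Away from ties, the softmin and its gradient converge to those of the active hyperellipsoid as $\lambda\to0$. The smoothed map therefore converges almost everywhere to $z_{\iota_d}$. Dominated convergence and Fatou's lemma give

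$$
\liminf_{\lambda\to0}\mathbb E\,d_k(\mu_{\rm GOAS},\mu_t^K)\ge c_k\sqrt{K/(\Lambda_NN)}.
$$

Choose for $\mu_t$ a mollification of $\mu_t^K$ with $d_k(\mu_t^K,\mu_t)\le N^{-1/2}$. Letting $\lambda,\epsilon\to0$ contradicts (1.1) once $K/\Lambda_N$ exceeds a constant depending on $k$.

We finally compare with the *additive model*, in which $x$ is assigned to the index minimizing $c_i(x)+\psi_i$ for fixed measurable costs $c_i$. This is semi-discrete optimal transport. It includes far-field reflectors, since a paraboloid with axis $y_i$ has logarithmic radius $\log d_i-\log(1-y_i\cdot x)$. True masses and exact fits are defined as before.

**Proposition 4.4 (Additive model).** *Let $K\le N$, and suppose that ties have $\mu_s$-measure zero for each $\psi\in\mathbb R^K$. For any $\varphi_1,\dots,\varphi_K\in[0,1]$,*

$$
\mathbb E\sup_{\psi\ \text{exact fit}}\Big|\sum_i\varphi_i\,(G_i(\psi)-w_i)\Big|\le C\Big(\frac1{\sqrt N}+\frac KN\Big),
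$$

*where $C$ is an absolute constant.*

The proof combines exchangeability with the fact that, in the additive model, the counts determine the assignment of the rays. The latter fact appears in a special case in Dempster [15], and Ndiaye [16] applies exchangeability to augmented assignments. For the hyperellipsoids of Section 3, the counts do not determine the assignment.

## 5 Discussion and conclusions

### 5.1 Discussion

Theorem 4.1 limits what can be deduced from a small residual. We do not claim that the particular iteration in [1, Algorithm 1] reaches the bad fit. A ray-tracing bound independent of $K$ would need more information, for example about how the solver selects among fits. An independent set of $N$ rays does give a valid check, since it estimates $\mu_d$ with expected MMD at most $\kappa/\sqrt N$.

Our sources depend on $K$ and $N$ and are highly concentrated, and the constants are large. The theorem is an asymptotic worst-case statement and does not contradict the experiments in [1]. We leave open the sharp rate for a fixed regular source, the dimensions $n\le5$, and the size of the subpolynomial factor. A graph with $r$ vertices has at most $r^{O(\log r)}$ changes of shortest path (see [11]), so a better choice of network alone cannot remove that factor.

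### 5.2 Conclusions

In dimension $n\ge6$, and in the range of Theorem 4.1, matching all ray counts guarantees an accuracy of $\sqrt{K/N}$ and no better, up to $N^{o(1)}$. For near-field reflectors, exact fitting thus gains almost nothing over uniform convergence in the worst case. For far-field reflectors and optimal transport, it improves the bound on each bounded observable to $N^{-1/2}+K/N$.

## Appendix A. Proof details

### A.1 Proofs for Section 3

#### Proof of Proposition 3.2

By (N4) we may assume $q\ge1000$. Recall that $m\ge q^{16}$. We omit the index $g$ when working in one copy.

**Step 1: a regular sample.** Let $R_e$ be the number of rays in the edge class $e$, and let $R_*$ be the number of inlet rays. For $\theta\in[0,1]$, let $R_e(\theta)$ count the rays of class $e$ with $U<\theta$, and put

$$
Z_e(\theta)=R_e(\theta)-2m\theta.
$$

By Bernstein's inequality, a binomial variable of mean $a$ deviates from $a$ by more than $q\sqrt a+q^2$ with probability at most $2e^{-q^2/2}$. Apply this to each inlet count, and to the count of each edge class in each interval with endpoints in $(2m)^{-1}\mathbb Z\cap[0,1]$. There are at most $N^3$ such counts. Any other interval lies between two grid intervals whose expected counts differ from its own by at most $2$.

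Thus, outside an event of probability $2N^3e^{-q^2/2}$, all copies satisfy

$$
|Z_e(\theta)-Z_e(\theta')|\le q\sqrt{2m|\theta-\theta'|}+2q^2\qquad(\theta,\theta'\in[0,1]),\tag{A.1}
$$

$$
|R_e-2m|\le2q\sqrt m,\qquad|R_*-2m|\le2q\sqrt m.\tag{A.2}
$$

In particular, (A.1) gives $|Z_e(\theta)|\le2q\sqrt m$.

Outside a further event of probability $N^2/B=N^{-2}$, all inlet marks are distinct. At level $j$, give a ray of class $e$ the cost $c_e(\tau_j)+U$. Almost surely, at each level, different sets of edge rays have different total costs. We assume all these properties in Steps 2–5.

**Step 2: two available levels.** Put $H=2q^2\sqrt m$. Then $H\le m/q$ and $m+H\le\min(R_e,R_*)$. The copy must receive $(2q+1)m$ rays in total, so it must take

$$
h=(2q+1)m-\sum_eR_e
$$

inlet rays. By (A.2), $|h-m|\le H$, and hence $1\le h\le R_*$. Let $J_*$ be the $h$-th largest inlet mark of the copy. At both levels $j=2J_*-1$ and $j=2J_*$, the cell $o$ takes exactly the $h$ inlet rays with $J\ge J_*$.

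**Step 3: a fit at each of these levels.** Call an edge ray *moved* if it is assigned to the head of its edge, and let $y_e$ be the number of moved rays of class $e$. Write $\operatorname{div}y$ for outflow minus inflow. The copy has the counts (3.2) exactly when

$$
\operatorname{div}y=m(\mathbf 1_o-\mathbf 1_{o'})+\beta,\qquad0\le y_e\le R_e,\tag{A.3}
$$

where

$$
\beta(v)=\sum_{e\text{ leaving }v}(R_e-2m)+(h-m)\mathbf 1_{\{v=o\}}.
$$

The vector $\beta$ is integral, has sum zero, and satisfies $\|\beta\|_1\le2H$.

System (A.3) is feasible. By (N1), we can choose a path from $o$ to $o'$ through each edge and send $m/q$ units along each of these $q$ paths. The resulting flow lies in $[m/q,m]$ on every edge. Add the signed flow with divergence $\beta$ on a spanning tree. Its entries have absolute value at most $\|\beta\|_1/2\le H$, so the sum satisfies (A.3). By the integrality theorem for network flows [17], there is an integer solution.

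Fix one of the two levels $j$. Among all sets of moved rays that satisfy (A.3), take the unique one of least total cost. Form its residual network. An unmoved ray on the edge from $u$ to $v$ gives an arc $u\to v$ with the cost of the ray. A moved ray gives an arc $v\to u$ with the opposite cost.

By uniqueness of the optimum, every directed cycle has positive cost. This remains true after all arc costs are lowered by a small positive amount. Shortest-path potentials for the lowered costs then give $\psi\in\mathbb R^V$ such that

$$
\text{cost}(a\to a')+\psi_{a'}-\psi_a>0
$$

on every residual arc. Hence rule (3.3) moves exactly the chosen rays, with no ties.

Either level may be chosen in each copy, independently of the other copies. The reference cell then has the right count, since the counts sum to $N$.

**Step 4: the flow follows the shortest path.** We claim that the optimal flow at level $j$ satisfies

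$$
|y_e-m\mathbf 1_{Q_j}(e)|\le H\qquad(e\in E).\tag{A.4}
$$

The integer vector $y-m\mathbf 1_{Q_j}$ has divergence $\beta$. By flow decomposition [17], it is a sum of $\|\beta\|_1/2\le H$ signed unit paths and some signed unit cycles. Each of these is a vector in $\{0,\pm1\}^E$ whose nonzero entries have the signs of $y-m\mathbf 1_{Q_j}$. It suffices to show that no cycle occurs.

Suppose that a cycle $\gamma$ occurs. If $\gamma_e=-1$, then $e\in Q_j$ and $y_e<m\le R_e$. Thus $\mathbf 1_{Q_j}+\gamma$ is a nonnegative integer flow of value one from $o$ to $o'$. Since the graph is acyclic, it is the indicator of a path other than $Q_j$. By (N3),

$$
\sum_ec_e(\tau_j)\gamma_e>q.
$$

Now return one moved ray on each edge with $\gamma_e=1$, and move one more ray on each edge with $\gamma_e=-1$. The new flow $y-\gamma$ satisfies (A.3). Since the marks lie in $(0,1)$, the cost changes by at most $q-\sum_ec_e(\tau_j)\gamma_e<0$. This contradicts optimality and proves (A.4).

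**Step 5: the effect of changing level.** Let $\theta_e$ be the point of $[0,1]$ nearest to $\psi_u-\psi_v-c_e(\tau_j)$, where $e$ runs from $u$ to $v$. A new ray of class $e$ is moved with probability $\theta_e$, and $y_e=R_e(\theta_e)$. Therefore

$$
2m\theta_e=y_e-Z_e(\theta_e).\tag{A.5}
$$

By (A.4),

$$
2m\,\big|\theta_e-\tfrac12\mathbf 1_{Q_j}(e)\big|\le H+2q\sqrt m\le4q^2\sqrt m.
$$

Since $Z_e(0)=0$, inequality (A.1) gives

$$
\big|Z_e(\theta_e)-\mathbf 1_{Q_j}(e)Z_e(\tfrac12)\big|\le4q^2m^{1/4}\le4\sqrt m/q^2.\tag{A.6}
$$

Put $\Delta_e=\varphi_{g,v}-\varphi_{g,u}$. By (N2), $1/2\le|\Delta_e|\le3/2$. The two available levels treat every possible inlet mark identically. Hence the choice of level in copy $g$ affects $N$ times the mean only through

$$
\sum_e\Delta_e\,2m\theta_e=-\sum_v\varphi_{g,v}\operatorname{div}y(v)-\sum_e\Delta_eZ_e(\theta_e),
$$

where we used (A.5). By (A.3), the first sum on the right is the same at both levels. By (A.6), passing from level $2J_*-1$ to level $2J_*$ changes $N$ times the mean by

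$$
S_g=\sum_e\Delta_e\big(\mathbf 1_{Q_{2J_*-1}}(e)-\mathbf 1_{Q_{2J_*}}(e)\big)Z_e(\tfrac12),
$$

up to an error of at most $12\sqrt m/q\le\sqrt m/20$.

**Step 6: aligning the signs.** Condition only on the classes of all rays and on the inlet marks. Suppose that these data satisfy (A.2) and that the inlet marks are distinct. They determine $J_*$ in every copy. The variables $R_e(1/2)$, over all copies and edges, are conditionally independent with laws $\mathrm{Bin}(R_e,1/2)$. Since $R_e\ge m$, each has point probabilities at most $m^{-1/2}$.

In each copy, choose an edge on which the two paths differ, and fix the variables of the other edges. The inequality $|S_g|<\sqrt m/10$ confines the remaining binomial variable to an interval of length at most $0.4\sqrt m$. Its probability is therefore at most $0.4+m^{-1/2}\le1/2$.

The $S_g$ are conditionally independent. By Hoeffding's inequality, at least $M/4$ copies have $|S_g|\ge\sqrt m/10$, except with probability $e^{-M/8}$.

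Form one configuration by choosing in every copy the level with the larger mean, and a second by making the opposite choices. By Step 5, (3.1) and (N4), their means differ by at least

$$
\frac{M\sqrt m}{80N}\ge\frac1{320q^9}\sqrt{\frac KN}>\frac2{q^{10}}\sqrt{\frac KN}\ge2\sqrt{\frac K{\Lambda_NN}}.
$$

The total exceptional probability is at most $2N^3e^{-q^2/2}+N^{-2}+e^{-M/8}$. This is less than $1/N$ for large $N$. ∎

#### Proof of Proposition 3.3

**Step 1: a direction for each pair of cells.** For cells $i,j$, possibly equal, expand

$$
(1-\cos(t-t_i))(1-\cos(t-t_j))=p_0+p_1\cos t+p_2\sin t+p_3\cos2t+p_4\sin2t.
$$

Let $x_{ij}$ be the unit vector in the direction of $(p_1,p_2,p_3,p_4,p_0+1,0,\dots,0,1)$. We have $0<p_0\le3/2$, $p_1^2+p_2^2\le4$ and $p_3^2+p_4^2=1/4$, so the last coordinate of $x_{ij}$ exceeds $1/4$.

By (3.4), $z_l\cdot x_{ij}$ is a positive multiple of this polynomial at $t_l$. It vanishes for $l\in\{i,j\}$ and is positive for all other $l$. If all focal parameters equal $3$, then (2.1) gives $f_i=f_j=3<f_l$ at $x_{ij}$. By continuity, there is $r\in(0,1/10)$ such that, for all pairs $i,j$,

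$$
\max(f_i(x),f_j(x))<\min_{l\notin\{i,j\}}f_l(x)\quad\text{whenever }|x-x_{ij}|<r\text{ and }\max_l|d_l-3|<r.\tag{A.7}
$$

For $i\ne j$, the vectors $z_i,z_j$ are linearly independent and tangent to the sphere at $x_{ij}$. Hence there is a smooth map $X_{ij}$ from a neighborhood of $0\in\mathbb R^2$ into $\{x\in S^n:|x-x_{ij}|<r\}$ such that

$$
z_i\cdot X_{ij}(\xi,\xi')=\xi,\qquad z_j\cdot X_{ij}(\xi,\xi')=\xi'.
$$

**Step 2: the network parameter.** For $\chi\in\{0,1\}$ define

$$
A_\chi(s)=s+\sqrt{s^2+4+\chi},\qquad\tau(s)=A_0(s)/A_1(s).
$$

Thus $L_i=A_{\chi_i}(d_i)$. Since $(\log A_\chi)'=(s^2+4+\chi)^{-1/2}$, the function $\tau$ is strictly increasing.

Choose an open interval $I\subset(3-r,3+r)$ containing $3$, so small that

$$
X_{1,(g,o)}\big(A_0(3)(1-3/s),\,0\big)\tag{A.8}
$$

is defined for all $s\in I$ and all $g$. If $d_1=3$, then in the direction (A.8) we have exactly $f_1=s$ and $f_{g,o}=d_{g,o}$.

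The interval $I$ does not depend on the edge lengths. An increasing affine change of the network parameter leaves the assignment model unchanged. We may therefore assume that $\tau_j=\tau(s_j)$ with $s_1<\dots<s_{2B}$ in $I$. Choose $s_{2B+1}>s_{2B}$ in $I$, and choose $s'_J\in(s_{2J},s_{2J+1})$ for $1\le J\le B$.

**Step 3: rays and focal parameters.** Place a model ray $\omega$ at the following direction $\bar x_\eta(\omega)$.

- A reference ray is placed at $x_{11}$.
- An inlet ray of copy $g$ with mark $J$ is placed at (A.8) with $s=s'_J$.
- A ray of class $(g,e)$ with mark $U$, where $e$ runs from $u$ to $v$, is placed at $X_{(g,u),(g,v)}(\eta\xi_u,\eta\xi_v)$, where

$$
(\xi_u,\xi_v)=\begin{cases}(-a_e-U,\ b_e)&\text{if }\chi(u)=0,\ \chi(v)=1,\\(-b_e,\ a_e+U)&\text{if }\chi(u)=1,\ \chi(v)=0.\end{cases}
$$

In both cases $\xi_v\tau^{\chi(v)}-\xi_u\tau^{\chi(u)}=c_e(\tau)+U$.

For a configuration $\mathsf c$, define $d_\eta(\mathsf c)$ by

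$$
d_1=3,\qquad d_{g,v}=s_{j_g}\exp\big(\eta\psi_{g,v}/A_0(s_{j_g})\big).
$$

For small $\eta$, all entries are within $r$ of $3$. This proves assertion 2.

Let $x$ be any direction within $O(\eta^2)$ of $\bar x_\eta(\omega)$. By (A.7), only the cells associated with the class of $\omega$ compete at $x$ when $\eta$ is small. A reference ray therefore goes to cell $1$.

For an inlet ray, $f_1(x)\to s'_J$ and $f_{g,o}(x)\to s_{j_g}$. These limits are different, and the second is the smaller exactly when $j_g\le2J$.

For an edge ray, write $s=s_{j_g}$. Expanding (2.1) gives

$$
\log f_{g,v}(x)=\log s+\frac{\eta}{A_0(s)}\big(\psi_{g,v}+\xi_v\tau(s)^{\chi(v)}\big)+O(\eta^2),
$$

and likewise for $u$. Hence

$$
\log\frac{f_{g,v}(x)}{f_{g,u}(x)}=\frac\eta{A_0(s)}\big(c_e(\tau_{j_g})+U+\psi_{g,v}-\psi_{g,u}\big)+O(\eta^2).
$$

For a ray that is not tied, this reproduces rule (3.3) for all small $\eta$. Assertion 3 therefore holds for any coupling in which $|x_\eta-\bar x_\eta(\omega)|=O(\eta^2)$ almost surely.

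**Step 4: a source with a density.** Round $U$ down to a multiple of $\eta$. This moves $\bar x_\eta$ by $O(\eta^2)$ and leaves finitely many possible directions. Surround those of positive probability by disjoint closed caps of radius at most $\eta^2$, with areas proportional to their probabilities. Draw $x_\eta$ uniformly from the cap belonging to $\omega$. Its law is of kind (S1).

For (S2), use a smooth density supported in each cap. Take a further variable $W$, uniform on $(0,1)$ and independent of everything else. When $W<\eta$, replace $x_\eta$ by a uniform point of $\{x^{(n+1)}\ge1/10\}$. Almost surely, this replacement does not occur for small $\eta$. ∎

#### Proof of Lemma 3.4

Write $w_i=K_i/K$, and let $\mathbf e$ be the first coordinate vector. Replace $z_i$ by the points

$$
z_{i,j}=z_i+\zeta j\,\mathbf e,\qquad0\le j<K_i,
$$

with $z_{1,0}$ as the reference point. For small $\zeta>0$, these are $K$ distinct points of $\Omega$. They do not depend on the rays.

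For a rational vector $d$, put

$$
Y_i(x)=\frac{f_i(x)x-z_i}{|f_i(x)x-z_i|}.
$$

The map $Y_i$ is a diffeomorphism of $S^n$, because radial projection of the hyperellipsoid from either focus is one. So $Y_i(x)\cdot\mathbf e$ has an atomless law under the source. Almost surely, its values at the $N$ rays are distinct for all $i$ and all rational $d$.

Varying $z_i$ and $L_i$ in (2.2) gives

$$
(1+Y_i\cdot x)\,\mathrm df_i=\mathrm dL_i+Y_i\cdot\mathrm dz_i.
$$

Here $1+Y_i\cdot x>0$, since $Y_i=-x$ would imply $|z_i|=L_i$.

Let $d$ be a rational normalized exact fit. Cell $i$ contains $K_iN/K$ rays. Choose thresholds $\alpha_1>\dots>\alpha_{K_i-1}$ that strictly separate their values of $Y_i\cdot\mathbf e$ into $K_i$ groups of size $N/K$. Give $z_{i,j}$ the path length

$$
L_{i,j}=L_i-\zeta(\alpha_1+\dots+\alpha_j).
$$

Then

$$
f_{i,j}(x)-f_{i,j-1}(x)=\zeta\,\frac{Y_i(x)\cdot\mathbf e-\alpha_j}{1+Y_i(x)\cdot x}+O(\zeta^2).
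$$

For small $\zeta$, a ray $x$ of cell $i$ therefore has the unique minimizing index $(i,j)$, where $j$ is the number of thresholds above $Y_i(x)\cdot\mathbf e$. The new vector is thus a normalized exact fit for equal weights. As $\zeta\to0$, the integral of $\varphi$ against its induced measure tends to $\int\varphi\,\mathrm d\mu_d$, by dominated convergence.

The fits $d,d'$ in the hypothesis may be taken rational. Hence almost every sample in the original event belongs to the corresponding new event for all small $\zeta$. By Fatou's lemma, the new event has probability greater than $p_0$ for some arbitrarily small deterministic $\zeta$. ∎

### A.2 Proofs for Section 4

#### Proof of Theorem 4.1

Put $\delta=2\sqrt{K/(\Lambda_NN)}$. Use the points (3.4), with weights $N_i/N$ from (3.2), and let $\varphi_i=\varphi(z_i)$. Since $z_i^{(6)}=\chi_i$, Proposition 3.2 applies. Take $N$ independent copies of the coupling in Proposition 3.3.

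Suppose that the model sample is fitted by configurations $\mathsf c,\mathsf c'$ whose means differ by more than $\delta$. Almost surely, $d_\eta(\mathsf c)$ and $d_\eta(\mathsf c')$ are then normalized exact fits for all small $\eta$. Under a given configuration, a new model ray is tied with probability zero. By dominated convergence, the integrals of $\varphi$ against the two induced measures converge to the means of $\mathsf c$ and $\mathsf c'$. They therefore differ by more than $\delta$ for all small $\eta$.

By Fatou's lemma, there is a deterministic $\eta$ for which two such fits exist with probability greater than $1-1/N$. Fix the corresponding source, and apply Lemma 3.4 to obtain $K$ equally weighted points. At least one of the two integrals differs from $\int\varphi\,\mathrm d\mu_t^K$ by more than $\delta/2$. This is (4.1). ∎

#### Proof of Theorem 4.2

We use two standard results.

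- For $T\ge K\ge2$, a family of $T$ real polynomials of degree at most $D$ in $K$ variables has at most $(50DT/K)^K$ sign patterns [18, Theorem 6.2.1].
- If a countable class of sets has at most $S$ traces on any $N$ points, the expected maximal deviation of the empirical measure over the class is at most $C\sqrt{\log(2S)/N}$ [19, Chapter 3].

By (2.1), the labels of $N$ fixed rays are determined by the signs of the $NK^2$ polynomials

$$
(L_i^2-|z_i|^2)(L_j-z_j\cdot x_\ell)-(L_j^2-|z_j|^2)(L_i-z_i\cdot x_\ell).
$$

These have degree at most three in $(L_1,\dots,L_K)$, so there are at most $(150NK)^K$ labelings. The sets $\{\iota_d\in\mathcal I\}$, with $d$ rational and $\mathcal I\subset\{1,\dots,K\}$, thus have at most $(300N^2)^K$ traces. Since

$$
\sum_i|G_i-\widetilde G_i|=2\max_{\mathcal I}\sum_{i\in\mathcal I}(G_i-\widetilde G_i),
$$

the first assertion follows. The second follows from $d_k(\mu_d,\mu_t^K)\le\kappa\sum_i|G_i(d)-w_i|$ and the Cauchy–Schwarz inequality. ∎

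#### Proof of Corollary 4.3

By universality, some $\varphi\in\mathcal H_k$ satisfies $|\varphi(z)-z^{(6)}|\le1/4$ on $\Omega$. Theorem 4.1 gives the lower bound with $c_k=1/(2\|\varphi\|_{\mathcal H_k})$. The upper bound follows from the first assertion of Theorem 4.2, since $\widetilde G(d)=w$ for exact fits. ∎

#### Proof of Proposition 4.4

We may assume that $N\ge16$ and that the numbers $N_i=Nw_i$ are integers. Let $\mathcal A$ be the event that an exact fit exists. On $\mathcal A$, measurably choose a rational exact fit $\widehat\psi$ that attains the supremum to within $1/N$, and put

$$
G_i=G_i(\widehat\psi),\qquad D=\sum_i\varphi_i(G_i-w_i).
$$

Set $D=0$ outside $\mathcal A$.

Suppose that a vector $\psi$ labels finitely many points without ties. Its labeling is then the unique minimizer of $\sum_\ell c_{i_\ell}(x_\ell)$ among labelings with the same counts, because $\sum_\ell\psi_{i_\ell}$ depends only on the counts. Hence at most one tie-free labeling has given counts.

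Draw $T=\lfloor\sqrt N\rfloor$ further independent rays. Fix a word $(i_1,\dots,i_T)$ in which the letter $i$ occurs $T_i$ times. If $\widehat\psi$ labels the new rays by this word, then almost surely all $N+T$ rays have a tie-free labeling with counts $N_i+T_i$ that ends in the word. Conditionally on its existence, the labeling with these counts is uniform over their arrangements, by uniqueness and exchangeability. Therefore

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_iG_i^{T_i}\Big]\le\frac{N!}{(N+T)!}\prod_i\frac{(N_i+T_i)!}{N_i!}\le N^{-T}\,\mathbb E\prod_i\gamma_i^{T_i},
$$

where the $\gamma_i$ are independent gamma variables of shape $N_i+1$ and scale one.

Put $u_i=1\pm(\varphi_i-\sum_jw_j\varphi_j)\in[0,2]$. Then $\sum_iu_iN_i=N$, and $\sum_iu_iG_i=1\pm D$ on $\mathcal A$. Multiply the last display by $\prod_iu_i^{T_i}$ and sum over all words. Using $t\le e^{t-1}$, and $-\log(1-a)\le a+a^2$ for $0\le a\le1/2$, we obtain

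$$
\mathbb E\big[\mathbf 1_{\mathcal A}(1\pm D)^T\big]\le\mathbb E\Big(\frac1N\sum_iu_i\gamma_i\Big)^T\le e^{-T}\prod_i\Big(1-\frac{u_iT}N\Big)^{-N_i-1}\le\exp\Big(\frac{2KT}N+8\Big).
$$

By Jensen's inequality, $(1+\mathbb E|D|)^T\le3\exp(2KT/N+8)$. Hence

$$
\mathbb E|D|\le\exp(2K/N+10/T)-1\le C\,(K/N+N^{-1/2}).\qquad∎
$$
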